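# Sampling Features of Tensor and Kernel Classifiers in the Streaming Model: Nearly Tight Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The weights of a classifier with order-$p$ tensor inputs, or with a degree-$p$ polynomial kernel, form a vector $v\in\mathbb R^{d^p}$ that changes by rank-one updates. Mahankali and Woodruff find its $\ell_2$ heavy hitters using tree-structured sketches of size $\mathrm{poly}(p\log d/\varepsilon)$. We ask whether such sketches can also *sample* a feature with probability proportional to its squared weight. For ordinary vectors the two tasks cost about the same. We show that for tensors they do not: when $d\le 2^p$, the optimal size of a tree-structured sampler is
$$\exp\big(\widetilde\Theta(p^{1/3}\log^{2/3}d)\big).$$
The upper bound uses random trellis codes that read the modes in a random order. The lower bound lets every row use a different tree. It follows from a theorem about arbitrary linear sketches: a small $\ell_2$ sampler must contain a row of nearly full rank across a random partition of the modes. Finally, we find the heavy hitters ignoring permutations of the indices in $\mathrm{poly}(p\log d/\varepsilon)$ space and query time, answering a question of Mahankali and Woodruff.

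## 1 Introduction

We consider a vector $v\in\mathbb R^{d^p}$, indexed by $[d]^p$, that receives a stream of updates $v\leftarrow v+x_1\otimes\cdots\otimes x_p$, where the factors $x_j\in\mathbb R^d$ are given. Mahankali and Woodruff [1] arrive at this model from tensor and kernel classification, where gradient steps have this form. One cannot afford to store $v$, or even to expand a single update. They nevertheless recover every coordinate with $|v_i|\ge\varepsilon\|v\|_2$, at a cost polynomial in $p$.

Among $d^p$ features, however, it may well be that none is heavy. Samples from the distribution $q_v(i)=v_i^2/\|v\|_2^2$ remain informative. They estimate the share of the weight carried by any group of features, even a group chosen after the stream ends. We study sampling, along with one particular grouping raised in [1].

**Problem 1 ($\ell_2$ Sampling with Error $\varepsilon$).** *For every $v\ne0$, output an index whose distribution is within total variation distance $\varepsilon$ of $q_v$. Failure to output an index counts towards the error.*

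**Problem 2 (Heavy Hitters Ignoring Permutations).** *For a multiset $\alpha$ of $p$ elements of $[d]$, let $q_v(\alpha)$ be the total mass of its distinct orderings. Output a list of $O(1/\varepsilon^2)$ multisets containing every $\alpha$ with $q_v(\alpha)\ge\varepsilon^2$.*

In the usual turnstile model, sampling reduces to heavy hitters by randomly rescaling the coordinates [2, 3]. That rescaling destroys the rank-one structure, and so takes $d^p$ time per update. Our question is how much of this cost is necessary.

### 1.1 Our Contributions

We measure a linear sketch by its number of rows $m$ and its *width* $r$. The width bounds the dimension of the intermediate vectors when a row is applied to $x_1\otimes\cdots\otimes x_p$ along a tree (Definition 1.1). The sketches of [1] have $m,r\le\mathrm{poly}(p\log d/\varepsilon)$. In this overview the sampling error is constant, $d\le 2^p$, and tildes hide powers of $\log p$.

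**A subexponential sampler (via shuffled trellis codes)** For every $k\in[p]$ we give a sampler with $m=p^{O(k)}$ and $r=d^{\widetilde O(\sqrt{p/k})}$. It uses $O(m)$ words between updates, $O(mr)$ time per nonzero entry of the factors, and polynomial query time.

**A matching lower bound (via ranks of matricizations)** Every sampler of width at most $r$, where $r\ge d$, satisfies
$$\log m\cdot\log^2r=\Omega(p\log^2d).$$
This matches our upper bound for every $k$, up to powers of $\log p$. In particular, the least possible $mr$ is $\exp(\widetilde\Theta(p^{1/3}\log^{2/3}d))$. With polynomially many rows, the least possible width is $d^{\widetilde\Theta(\sqrt p)}$.

**Heavy hitters ignoring permutations** For the polynomial kernel, all orderings of an index describe the same monomial. In [1], monomials within Hamming distance $c$ of a pure power are handled at a cost of $p^{O(c)}$, and the case $c=p$ is left open. Problem 2 is our formalization of that question. Sampling would solve it, but we show that it has a direct solution of polynomial cost.

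**Scope of the lower bound** The lower bound concerns linear sketches that work for every real tensor $v$. It is not a time lower bound for arbitrary algorithms. We do not know whether it persists when all updates are symmetric powers $\pm x^{\otimes p}$. Both of our algorithms cover that case.

### 1.2 Related work

**Turnstile Sampling** Approximate $\ell_2$ samplers with polylogarithmic space are given in [2, 3, 4]. Subsampling at many rates and reading off the bits of an isolated survivor are standard tools in this area, and we use both.

**Sketches for Tensors** TensorSketch [5] and the recursive sketch of Ahle et al. [6] preserve Euclidean norms, and [7] studies general tensor network embeddings. Li, Woodruff and Yasuda [8] estimate the $\ell_1$ norm of a tensor using a Kronecker product of sketches with $2^{O(p^2)}(p\log d)^{O(p)}$ rows. We borrow their idea of composing sketches block by block. Randomly shifted subsampling rates also appear in their work.

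The closest work on sampling is by Swartworth and Woodruff [9]. They construct nearly pairwise independent subsets over which rank-one tensors can be summed quickly, and obtain $\ell_0$ samplers for $p=2,3$. They ask about more modes, and about lower bounds for sketches with rank-one rows. For $\ell_2$ sampling with growing $p$, we know of no earlier sketch of subexponential cost, and no superpolynomial lower bound.

**Coding Theory and Algebraic Complexity** Random trellis codes, and their analysis through paths that diverge and merge, are classical [10]. Rank under a random partition is Raz's measure for multilinear formulas [11]. It has been applied to sums of branching programs with different variable orders [12, 13], and our Lemma 3.2 is an argument of that kind. The new step is Theorem 3.1, which shows that the ability to sample forces this rank to be large.

### 1.3 Preliminaries

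Throughout, $d,p\ge2$, and logarithms are natural unless a base is shown. A word holds a real number, and time counts arithmetic operations. For $A\subseteq[d]^p$, the vector $v_A$ agrees with $v$ on $A$ and is zero elsewhere. A *sketch* is a random matrix $S$, drawn independently of $v$, together with a randomized decoder that sees $S$ and $Sv$.

**Definition 1.1 (Width).** *A tensor $f\in\mathbb R^{d^p}$ has width at most $r$ if $\langle f,x_1\otimes\cdots\otimes x_p\rangle$ is computed by a rooted binary tree of the following form. The leaves are $x_1,\dots,x_p$, in any order. Each internal node applies a bilinear map, with output dimension at most $r$, to the outputs of its children. A sketch has width at most $r$ if all its rows do. The trees may be random and may differ between rows.*

This covers the sketches of [1, 5, 6]. It also covers any tensor network that can be applied to rank-one inputs by pairwise contractions whose results have at most $r$ entries.

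We use the inequalities of Hoeffding (including sampling without replacement) and McDiarmid, and the following result.

**Theorem 1.2 (Reverse Hypercontractivity [14]).** *Let $\mathcal A,\mathcal B\subseteq\{0,1\}^p$ each have density at least $\beta$. Let $x$ be uniform, and obtain $y$ by replacing each bit of $x$ with a fresh uniform bit, independently with probability $\theta\in(0,1]$. Then $\Pr[x\in\mathcal A,\ y\in\mathcal B]\ge\beta^{2/\theta}$.*

## 2 $\ell_2$ Sampling with Shuffled Trellis Codes

Call $A\subseteq[d]^p$ an *$R$-state set* if it is accepted by a deterministic layered automaton that reads each mode once, in some fixed order, and has at most $R$ states per layer. Missing transitions reject. Running the recursive sketch of [6] alongside the automaton gives the following tool.

**Lemma 2.1 (Mass of an $R$-State Set).** *Let $A$ be an $R$-state set and $\eta,\delta\in(0,1/2)$. There is a sketch with $m_0=O(p\eta^{-2}\log(1/\delta))$ rows and width $O(Rp/\eta^2)$ that estimates $\|v_A\|_2^2$ within a factor $e^{\pm\eta/2}$, with probability at least $1-\delta$. An update takes $O(m_0R\sum_j\mathrm{nnz}(x_j))$ operations and evaluations of transitions.*

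We therefore want random sets that isolate coordinates but have few states. Given $\varepsilon$, let $\eta=\varepsilon/(Cp)$ for a large constant $C$, and set
$$n=p\lceil\log_2d\rceil,\qquad K=\frac{4np^2}{\eta^2},\qquad L=1+\log\frac{Kd^p}{\eta},\qquad M=\Big\lceil2eKL\log\frac1\eta\Big\rceil .$$
For a block of $B\le p$ modes, set
$$\Delta=\log(dp/\eta)\sqrt{B\log(2p/\eta)},\qquad D=\Delta+\log K,\qquad R=\lceil Ke^{2\Delta+D}\rceil .$$

**Definition 2.2 (Shuffled Trellis Code).** *For $\Lambda\ge0$, put $\lambda_t=\max(0,t\Lambda/B-D)$ for $0\le t<B$, and $\lambda_B=\Lambda$. A random set $A\sim\mathcal T(\Lambda)$ in $[d]^B$ is drawn as follows.*

- *Choose a uniform permutation $\pi$ of $[B]$.*
- *In each layer $t\in[B]$, give every edge $(\sigma,c)\in[R]\times[d]$ a uniform target in $[R]$. Independently of the targets, keep each edge with probability $e^{-(\lambda_t-\lambda_{t-1})}$. These choices are pairwise independent within a layer and independent across layers.*
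- *A string $y$ starts in state $1$. In layer $t$ it moves from its state $\sigma$ to the target of the edge $(\sigma,y_{\pi(t)})$. It belongs to $A$ if all its edges are kept.*

For every $y$ and $\pi$ we have $\Pr[y\in A\mid\pi]=e^{-\Lambda}$. The code takes $O(B)$ words to store, since for independent uniform $\xi_0,\xi_1\in[0,1)$ the numbers $\xi_0+j\xi_1\bmod1$, $j\in\mathbb Z$, are uniform and pairwise independent.

Membership in $A$ is far from pairwise independent, because strings with a common prefix share edges. The shuffle compensates for this. It spreads the information in a typical string evenly over the layers, up to fluctuations $\Delta$, and $R$ states are enough to absorb those fluctuations.

**Lemma 2.3 (Isolation).** *Let $\mu$ be any distribution on $[d]^B$, and let $s\ge0$. Draw $y\sim\mu$, and then draw $A\sim\mathcal T(\log(K/\mu(y))+s)$ conditioned on $y\in A$. With probability at least $1-3\eta$,*
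$$\mu(A\setminus\{y\})\le\frac{\eta}{2n}\,\mu(y).$$

Algorithm 1 combines this lemma with rejection sampling, one block at a time. We encode a string in a block using at most $n$ bits, and write $A^{l,c}$ for the members of $A$ whose $l$-th bit is $c$.

---

**Algorithm 1** $\ell_2$ sampling with $k$ blocks.

**function** INITIALIZATION()

- Split the modes into $k$ blocks of sizes $\lfloor p/k\rfloor$ or $\lceil p/k\rceil$.
- For each block $j$ and each $\tau\in[M]$, independently draw $\Lambda_{j,\tau}$ uniformly from $[0,L]$ and $A_{j,\tau}\sim\mathcal T(\Lambda_{j,\tau})$.
- For each $j\in[k]$ and $(\tau_1,\dots,\tau_j)\in[M]^j$, create independent sketches from Lemma 2.1 for the sets $A_{1,\tau_1}\times\cdots\times A_{j-1,\tau_{j-1}}\times A'$, with later blocks unrestricted. Here $A'$ ranges over the whole of block $j$, the set $A_{j,\tau_j}$, and all the sets $A_{j,\tau_j}^{l,c}$. Choose the failure probabilities to sum to at most $\eta$.

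**function** UPDATE($x_1\otimes\cdots\otimes x_p$)

- Update every sketch.

**function** QUERY()

- For $j=1,\dots,k$:
  - Let $\mu$ be the law of block $j$ under $q_v$, conditioned on $A_{1,\tau_1}\times\cdots\times A_{j-1,\tau_{j-1}}$. Ratios of the estimates stored for $(\tau_1,\dots,\tau_{j-1},\tau)$ give the estimates $\widehat\mu$ used in trial $\tau$.
  - Let $\tau_j$ be the first $\tau$ for which TRIAL($\Lambda_{j,\tau},A_{j,\tau}$) accepts, and let $y_j$ be its output. Fail if there is none.
- Return $(y_1,\dots,y_k)$.

**function** TRIAL($\Lambda,A$)

1. Put $z=e^\Lambda\widehat\mu(A)/K$. Reject unless $1\le z\le e$.
2. Reject unless every bit position $l$ has a value $c_l$ with $\widehat\mu(A^{l,1-c_l})\le(\eta/n)\widehat\mu(A)$.
3. With probability $z/e$, accept and output the string with bits $c_l$. Otherwise reject.

---

**Theorem 2.4 (Tensor $\ell_2$ Sampling).** *For $\varepsilon\in(0,1/2)$ and $k\in[p]$, Algorithm 1 solves Problem 1 with*
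$$m=(p\log d/\varepsilon)^{O(k)}\ \text{ rows and width }\ r=\exp\Big(O\big(\sqrt{(p/k)\log(p/\varepsilon)}\,\log(dp/\varepsilon)\big)\Big).$$
*It stores $O(m)$ words. An update takes $O(mr\sum_j\mathrm{nnz}(x_j))$ time and $O(r)$ scratch space. A query takes $\mathrm{poly}(p\log d/\varepsilon)$ time.*

The proofs for this section are in Appendix A.

## 3 A Lower Bound for $\ell_2$ Sampling

For $F\subseteq[p]$, let $\mathrm{rk}_F(f)$ be the rank of $f$ viewed as a $d^{|F|}\times d^{p-|F|}$ matrix, with rows indexed by the modes in $F$. For a uniformly random $F$, define
$$\rho(f)=\mathbb E_F\log_d\mathrm{rk}_F(f),\qquad \rho(0)=0 .$$
Always $0\le\rho(f)\le p/2$. The next theorem makes no structural assumption on the sketch.

**Theorem 3.1 (Samplers Have Nearly Full Rank).** *There is an absolute constant $C$ such that the following holds for all $\gamma\in(0,1)$. If a sketch with $m$ rows solves Problem 1 with error $1-\gamma$, then with positive probability it has a row $f$ with*
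$$\rho(f)\ge p/2-C\sqrt{p\log(2m/\gamma)} .$$

The hard input hides spikes in a random subcube whose free modes are $F$. To find a spike, some combination of rows must isolate it within the subcube. White noise prevents the sketch from dedicating separate coordinates to each $F$, so many coordinates must be isolated for many choices of $F$. By Theorem 1.2, many are then isolated for two nearly complementary choices. This yields a matrix with many entries that stand out in both their row and their column, and such a matrix has large rank.

Tensors of small width fall well short of this rank.

**Lemma 3.2 (Rank of Narrow Tensors).** *Let $f$ have width at most $r$, and put $b=\max(1,\lceil\log_dr\rceil)$. If $p\ge144b^2$, then $\rho(f)\le p/2-p/(576b)$.*

**Theorem 3.3 (Rows versus Width).** *If a sketch with $m$ rows and width at most $r$ solves Problem 1 with error $1-\gamma$, then*
$$\log(2m/\gamma)\cdot\max(1,\log_dr)^2=\Omega(p).$$

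For example, at constant error a sketch with rank-one rows needs $2^{\Omega(p)}$ rows.

**Corollary 3.4 (Optimal Size).** *Fix an error $\varepsilon\in(0,1)$, let $d\le2^p$, and put $\sigma=(p\log^2d)^{1/3}$. The minimum of $\log(2mr)$ over all samplers is $\Omega(\sigma)$ and $O(\sigma\log^{3/2}p)$. For a sufficiently large constant $c$, the minimum width of a sampler with at most $p^c$ rows is $d^{\widetilde\Theta(\sqrt p)}$.*

The proofs for this section are in Appendix B.

## 4 Heavy Hitters Ignoring Permutations and Kernel Classification

Problem 2 avoids the lower bound because multisets can be hashed with few states. TensorSketch [5] hashes an index to a sum of hash values, one per mode. If the same hash function is used in every mode, all orderings of a multiset land in one bucket. Lemma 2.1 then lets us read off a multiset that dominates its bucket.

**Theorem 4.1 (Heavy Hitters Ignoring Permutations).** *Problem 2 can be solved with probability $1-\delta$ by a linear sketch whose space, width and query time are $\mathrm{poly}(\varepsilon^{-1}p\log(d/\delta))$. The update time is $\mathrm{poly}(\varepsilon^{-1}p\log(d/\delta))\sum_j\mathrm{nnz}(x_j)$.*

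The proof is in Appendix C. When $v$ is symmetric, $\sqrt{q_v(\alpha)}\,\|v\|_2$ is the magnitude of the weight on the kernel feature $\binom p\alpha^{1/2}x^\alpha$. The theorem therefore finds the heavy monomials of a polynomial kernel classifier.

The weight vector maintained implicitly in [1] is formed by adding low-rank tensors, rescaling and averaging. These operations commute with linear sketches, so Theorems 2.4 and 4.1 apply to it.

The samples also transfer to the optimal weights $w_*$ whenever $\|v-w_*\|_2\le\varepsilon\|w_*\|_2$. For unit vectors $u,u'$ at angle $\vartheta$, Cauchy–Schwarz gives
$$\tfrac12\sum_i|u_i^2-u_i'^2|\le\tfrac12\|u-u'\|_2\|u+u'\|_2=\sin\vartheta .$$
Hence $q_v$ is then within $\varepsilon$ of $q_{w_*}$. Our theorems concern $v$ itself and do not depend on a convergence analysis.

## References

[1] A. Mahankali and D. P. Woodruff. Linear and kernel classification in the streaming model: Improved bounds for heavy hitters. NeurIPS, 2021.

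[2] A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. FOCS, 2011.

[3] H. Jowhari, M. Sağlam, and G. Tardos. Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. PODS, 2011.

[4] M. Monemizadeh and D. P. Woodruff. 1-pass relative-error $L_p$-sampling with applications. SODA, 2010.

[5] N. Pham and R. Pagh. Fast and scalable polynomial kernels via explicit feature maps. KDD, 2013.

[6] T. D. Ahle, M. Kapralov, J. B. T. Knudsen, R. Pagh, A. Velingker, D. P. Woodruff, and A. Zandieh. Oblivious sketching of high-degree polynomial kernels. SODA, 2020.

[7] L. Ma and E. Solomonik. Cost-efficient Gaussian tensor network embeddings for tensor-structured inputs. NeurIPS, 2022.

[8] Y. Li, D. P. Woodruff, and T. Yasuda. Exponentially improved dimensionality reduction for $\ell_1$: Subspace embeddings and independence testing. COLT, 2021. arXiv:2104.12946.

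[9] W. Swartworth and D. P. Woodruff. Fast sampling based sketches for tensors. ICML, 2024. arXiv:2406.06735.

[10] G. D. Forney, Jr. Convolutional codes II: Maximum-likelihood decoding. *Information and Control*, 25, 1974.

[11] R. Raz. Multi-linear formulas for permanent and determinant are of super-polynomial size. *J. ACM*, 56(2), 2009.

[12] C. Ramya and B. V. Raghavendra Rao. Lower bounds for multilinear bounded order ABPs. arXiv:1901.04377, 2019.

[13] P. Chatterjee, D. Kush, S. Saraf, and A. Shpilka. Lower bounds for set-multilinear branching programs. CCC, 2024.

[14] E. Mossel, R. O'Donnell, O. Regev, J. E. Steif, and B. Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel J. Math.*, 154, 2006.

## A Proofs from Section 2

### A.1 Proof of Lemma 2.1

Let $\pi$ be the order in which the automaton reads the modes, and let $w=\lceil C'p/\eta^2\rceil$ for a large constant $C'$. Take independent CountSketch maps $C_t:\mathbb R^w\otimes\mathbb R^d\to\mathbb R^w$. Each has one signed entry per column, with 4-wise independent positions and signs. Define a linear map $J$ by $J(x_1\otimes\cdots\otimes x_p)=u_p$, where $u_0=e_1$ and $u_t=C_t(u_{t-1}\otimes x_{\pi(t)})$.

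For a matrix $U$ with rows $U_a$, the variable $\|C_tU\|_F^2$ has mean $\|U\|_F^2$ and variance
$$\frac2w\sum_{a\ne a'}\langle U_a,U_{a'}\rangle^2\le\frac2w\|U\|_F^4 .$$
Applying this $p$ times shows that $\|Jv_A\|_2^2$ has mean $\|v_A\|_2^2$ and variance at most $((1+2/w)^p-1)\|v_A\|_2^4$. Chebyshev's inequality and the median of $O(\log(1/\delta))$ copies give the estimate.

To evaluate $J(x_1\otimes\cdots\otimes x_p)_A$, keep one vector in $\mathbb R^w$ per state, starting with $e_1$ at the initial state. A transition $\sigma\to\sigma'$ on symbol $c$ in layer $t$ adds $x_{\pi(t)}(c)\,C_t(u_\sigma\otimes e_c)$ to the vector of $\sigma'$. At the end, sum over the accepting states. This is a path-shaped tree of width $Rw$, and it takes $O(Rw\sum_j\mathrm{nnz}(x_j))$ operations per copy. ∎

### A.2 Proof of Lemma 2.3

All sums over $y$ are over the support of $\mu$. Using the *original* order of the modes, define
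$$\phi_j(y)=-\log\mu(y_j\mid y_1,\dots,y_{j-1})\ge0,\qquad\Phi=\sum_j\phi_j(y)=-\log\mu(y).$$
The parameter of the code is $\Lambda=\Phi+\log K+s$. For a set of layers $I\subseteq[B]$, put
$$\phi(I)=\sum_{t\in I}\phi_{\pi(t)}(y),\qquad a(I)=\sum_{t\in I}(\lambda_t-\lambda_{t-1}).$$
Let $\mu_I(y)$ be the probability that a sample from $\mu$ agrees with $y$ on all modes outside $\pi(I)$. For fixed $\pi$ and $I$,
$$\sum_y\mu_I(y)\,e^{-\phi(I)}\le1. \tag{1}$$
To see this, fix the modes outside $\pi(I)$. Sum $\prod_{j\in\pi(I)}\mu(y_j\mid y_{<j})$ over the remaining modes, from the largest $j$ to the smallest. The result is at most $1$. The marginal probabilities $\mu_I$ then sum to at most $1$.

**Balance.** Since $\Pr[y\in A\mid\pi]$ does not depend on $\pi$, conditioning on $y\in A$ leaves $\pi$ uniform and independent of $y$. Call $(y,\pi)$ *balanced* if $|\phi([t])-t\Phi/B|\le\Delta$ for all $t\le B$.

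Put $h=\log(dp/\eta)$. Each $\phi_j$ exceeds $h$ with probability at most $de^{-h}=\eta/p$. If none does, Hoeffding's inequality without replacement bounds the probability of imbalance by $2B\exp(-2\Delta^2/(Bh^2))\le\eta$. So $(y,\pi)$ is balanced with probability at least $1-2\eta$.

**Competing strings.** Fix a balanced pair and a string $y'\ne y$. Let $I\neq\emptyset$ be the set of layers in which $y$ and $y'$ use different edges. The strings agree on all modes outside $\pi(I)$. In each layer of $I$, the string $y'$ needs its own edge to be kept. At the end of each maximal interval of $I$ that does not contain $B$, two distinct edges must have the same target.

Let $c(I)$ count the latter intervals. Revealing the layers in order shows that, given $y\in A$, the probability that $y'\in A$ with this set $I$ is at most $R^{-c(I)}e^{-a(I)}$. Hence
$$\mathbb E[\mu(A\setminus\{y\})\mid y\in A,\pi]\le\sum_{I\ne\emptyset}R^{-c(I)}e^{-a(I)}\mu_I(y). \tag{2}$$

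Let $J$ be a maximal interval of $I$. Suppose first that $B\notin J$. Since $t\Lambda/B-D\le\lambda_t\le t\Lambda/B$, balance gives
$$a(J)\ge|J|\Lambda/B-D\ge\phi(J)-2\Delta-D .$$
Thus $R^{-1}e^{-a(J)}\le e^{-\phi(J)}/K$.

If instead $B\in J$, then $\phi(J)\le\min(\Phi,\ |J|\Phi/B+\Delta)$, and so
$$a(J)=\min(\Lambda,\ |J|\Lambda/B+D)\ge\phi(J)+\log K .$$

Therefore, if $I$ has $j$ maximal intervals, its term in (2) is at most $K^{-j}e^{-\phi(I)}\mu_I(y)$. There are at most $B^{2j}$ such sets $I$. By (1), for every $\pi$,
$$\sum_{y:\,(y,\pi)\text{ balanced}}\mathbb E[\mu(A\setminus\{y\})\mid y\in A,\pi]\le\sum_{j\ge1}(B^2/K)^j\le2B^2/K .$$
Apply Markov's inequality for each $y$ and average with weights $\mu(y)$. The probability that the pair is balanced but the conclusion fails is at most $(2n/\eta)(2B^2/K)\le\eta$. ∎

### A.3 Proof of Theorem 2.4

For the analysis, replace every inaccurate estimate from Lemma 2.1 by the exact value. This changes the output with probability at most $\eta$. Every $\widehat\mu$ is now within a factor $e^{\pm\eta}$ of the truth. Given the earlier stages, $\mu$ is fixed, and the $M$ trials of the current stage are independent and identically distributed.

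**Upper bound on acceptance.** Let $\psi(y)$ be the probability that a trial accepts and outputs $y$. When this happens, Step 2 and a union bound over the bits give
$$\mu(A\setminus\{y\})\le\eta e^{2\eta}\mu(A)\le2\eta\,\mu(A). \tag{3}$$
Step 1 gives $\mu(A)>0$. So $y\in A$ and $|\log(\widehat\mu(A)/\mu(y))|\le4\eta$.

Write $\Lambda=\log(K/\mu(y))+s$, so that $z=e^s\widehat\mu(A)/\mu(y)$. Step 1 forces $s\in[-4\eta,1+4\eta]$. Given $s$, we have $\Pr[y\in A]=e^{-s}\mu(y)/K$, and Step 3 accepts with probability at most $e^{s+4\eta-1}$. Integrating over $\Lambda$ gives
$$\psi(y)\le\frac{(1+8\eta)e^{4\eta}}{eKL}\,\mu(y). \tag{4}$$

**Lower bound on acceptance.** Strings with $\mu(y)<\eta d^{-p}$ have total mass at most $\eta$. For every other $y$ and every $s\in[4\eta,1-4\eta]$, the corresponding $\Lambda$ lies in $[0,L]$.

Suppose $y\in A$ and the conclusion of Lemma 2.3 holds. Then Steps 1 and 2 pass and identify $y$, and Step 3 accepts with probability at least $e^{s-4\eta-1}$. Summing over $y$ and integrating over $s$ gives
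$$\sum_y\psi(y)\ge\frac{(1-8\eta)(1-4\eta)e^{-4\eta}}{eKL}\ge\frac1{2eKL}. \tag{5}$$

By (5), a stage fails with probability at most $\eta$. By (4) and (5), an accepted string has probability at most $(1+O(\eta))\mu(y)$ of being $y$, for every $y$. Its law is therefore within $O(\eta)$ of $\mu$.

**Composing the stages.** Let $q_j$ be the law of blocks $j,\dots,k$ under $q_v$, conditioned on the sets accepted before stage $j$. By (3), $q_{j+1}$ is a mixture that gives weight at least $1-2\eta$ to $q_j(\cdot\mid y_j)$. These two laws are thus within $2\eta$ of each other.

Backward induction on $j$ shows that, given the earlier stages, $(y_j,\dots,y_k)$ is within $O((k-j+1)\eta)$ of $q_j$. For $j=1$ the total error is $O(k\eta)\le\varepsilon$.

**Resources.** There are at most $(2n+2)kM^k$ sketches from Lemma 2.1, and $M=\mathrm{poly}(p\log d/\varepsilon)$. This gives the bound on $m$, and the random seeds take $O(m)$ words.

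The automaton for a product set restarts at each block boundary, so it needs only as many states as the largest block. For that block,
$$\log R=O(\Delta+\log K)=O\big(\sqrt{(p/k)\log(p/\varepsilon)}\,\log(dp/\varepsilon)\big).$$
Lemma 2.1 now gives the width and update time. A query reads at most $(2n+2)kM$ sketches, each of polynomial size. ∎

## B Proofs from Section 3

We use a standard fact about leverage scores. Let $W$ be a linear space of real functions on a finite set. Then
$$\sum_y\ \max_{0\ne g\in W}\frac{g(y)^2}{\|g\|_2^2}=\dim W, \tag{6}$$
as one sees by expanding in an orthonormal basis. In particular, at most $\dim W/\delta$ points $y$ admit a function $g\in W$ with $g(y)^2>\delta\|g\|_2^2$.

### B.1 Proof of Theorem 3.1

Set
$$\nu=\frac\gamma{20},\quad a=4\nu^{-3/2},\quad\delta=\frac{\nu}{a^2m},\quad\beta=\frac{\nu\delta}m,\quad\ell=\log\frac{4m}\beta,\quad t=\sqrt{p\ell}.$$
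Then $\ell=\log(64m^3/\nu^5)=O(\log(2m/\gamma))$. Suppose for a contradiction that, almost surely, every row satisfies $\rho(f)<p/2-12t$. Since $\rho\ge0$, we have $p>576\ell$ and $1\le\ell\le t\le p$.

**Step 1: the hard input.** Let $Q(i,F)$ be the subcube of indices that agree with $i$ outside $F$. Choose $F\subseteq[p]$ and $o\in[d]^p$ uniformly, and put $Q=Q(o,F)$. Form $P\subseteq Q$ by including each point independently with probability $\nu$. With independent standard Gaussian vectors $g,g'$, define
$$v=a\,d^{-|F|/2}\mathbf 1_P+\xi,\qquad \xi=d^{-p/2}g+d^{-|F|/2}g'_Q .$$

Since $\mathbb E\|\xi\|_2^2=2$, we have $\|\xi\|_2^2\le2/\nu$ except with probability $\nu$. By Chebyshev's inequality, $|P|\ge\nu|Q|/2$ except with probability
$$\mathbb E\frac{4}{\nu|Q|}\le\frac4\nu\Big(\frac34\Big)^p\le\nu .$$
When both events hold, the first term of $v$ has squared norm at least $8/\nu^2$. Then $\|\xi\|_2^2\le\nu\|v\|_2^2$, and so $q_v(P)\ge1-\nu$. Hence $\mathbb E\,q_v(P)\ge1-3\nu$, and the sampler's output $\hat\imath$ satisfies
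$$\Pr[\hat\imath\in P]\ge\gamma-3\nu=17\nu .$$

We will show that $\Pr[\hat\imath\in P]\le9\nu$ for every fixed matrix $S$ whose rows satisfy the assumed bound. Let $\mathcal R$ be its row space.

**Step 2: only visible spikes can be found.** Call $i\in Q$ *visible* if some $f\in\mathcal R$ satisfies
$$f_i^2>\delta\big(d^{|F|-p}\|f\|_2^2+\|f_Q\|_2^2\big). \tag{7}$$
Fix a subcube $Q$ with no visible point. Choose a basis of $\mathcal R$ that is orthonormal for the positive definite form
$$\mathrm{Var}\langle f,\xi\rangle=d^{-p}\|f\|_2^2+d^{-|F|}\|f_Q\|_2^2 .$$
In this basis the sketch is $Y=a\sum_{i\in P}c_i+Z$. Here $Z$ is a standard Gaussian vector of dimension at most $m$, and $\|c_i\|_2^2\le\delta$ because (7) fails.

Fix $i\in Q$ and condition on $P\setminus\{i\}$. Compare the density of $Y$ given $i\in P$ with its density given $i\notin P$. At the point produced by $i\in P$ and noise $Z$, their ratio is
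$$\exp\big(a\langle c_i,Z\rangle+a^2\|c_i\|_2^2/2\big).$$
Since $a^2\delta=\nu/m$, this is at most $e^{3/2}$ whenever $\|Z\|_2^2\le m/\nu$. Therefore
$$\Pr[\hat\imath=i,\ i\in P,\ \|Z\|_2^2\le m/\nu]\le\frac{e^{3/2}\nu}{1-\nu}\Pr[\hat\imath=i,\ i\notin P]\le5\nu\Pr[\hat\imath=i].$$
Sum over $i$ and add $\Pr[\|Z\|_2^2>m/\nu]\le\nu$. This gives $\Pr[\hat\imath\in P\mid Q]\le6\nu$. It remains to show that the expected number of visible points is at most $3\nu$.

**Step 3: reduction to frequently isolated points.** Call $i$ *$F$-isolated* if some $f\in\mathcal R$ has $f_i^2>\delta\|f_{Q(i,F)}\|_2^2$. This property passes from $F$ to its subsets. Let $\omega_i=\max_{0\ne f\in\mathcal R}f_i^2/\|f\|_2^2$, so that $\sum_i\omega_i\le m$ by (6).

By (7), a visible point is $F$-isolated and has $d^{|F|-p}<\omega_i/\delta$. Also $\Pr[i\in Q\mid F]=d^{|F|-p}$. The expected number of visible points is thus at most
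$$\sum_i\mathbb E_F\Big[\min\big(d^{|F|-p},\,\omega_i/\delta\big)\,\mathbf 1\{i\text{ is $F$-isolated}\}\Big]. \tag{8}$$

Call $F$ *good* if $|F|\le p/2+t$ and every row $f$ of $S$ has $\mathrm{rk}_F(f)\le d^{p/2-11t}$. Moving one mode across the partition changes a rank by a factor of at most $d$. By McDiarmid's inequality, $F$ fails to be good with probability at most $(m+1)e^{-2t^2/p}\le\beta$.

Let $\mathcal F_i$ be the family of good sets $F$ for which $i$ is $F$-isolated. Let $X$ be the set of points $i$ for which $\mathcal F_i$ has density at least $\beta$. We split (8) into three parts.

- Sets $F$ that are not good contribute at most $\beta m/\delta=\nu$.
- Good sets with $i\notin X$ also contribute at most $\beta m/\delta=\nu$.
- Good sets with $i\in X$ contribute at most $|X|\,d^{t-p/2}$.

**Step 4: counting $X$.** Draw $F$ uniformly. Obtain $F'$ from the *complement* of $F$ by rerandomizing each membership bit with probability $\theta=t/p$. For $i\in X$, Theorem 1.2 gives
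$$\Pr[F,F'\in\mathcal F_i]\ge\beta^{2/\theta}\ge e^{-2\ell p/t}=e^{-2t}.$$
Each mode lies in $E=[p]\setminus(F\cup F')$ independently with probability $\theta/4$. Thus $\mathbb E\,e^{|E|}\le e^{t/2}$, and $\Pr[|E|>4t]\le e^{-7t/2}\le e^{-2t}/2$. Consequently, for every $i\in X$,
$$\Pr[F,F'\in\mathcal F_i\text{ and }|E|\le4t]\ge e^{-2t}/2. \tag{9}$$

Now fix a good $F$ and a set $F'$ with $|E|\le4t$. We count the points $i$ that are both $F$-isolated and $F'$-isolated, by choosing their modes in three groups.

- Let $W$ be the span of all slices of the rows of $S$ obtained by fixing the modes outside $F$. Since $F$ is good, $\dim W\le md^{p/2-11t}$. Every such slice of an element of $\mathcal R$ lies in $W$. By (6), $F$-isolation leaves at most $md^{p/2-11t}/\delta$ choices for $i_F$.
- There are at most $d^{4t}$ choices for $i_E$.
- These choices determine a subcube with free modes $F'\setminus F$, and $i$ is $(F'\setminus F)$-isolated. The restrictions of $\mathcal R$ to this subcube have dimension at most $m$. By (6), at most $m/\delta$ choices remain.

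There are thus at most $(m/\delta)^2d^{p/2-7t}$ such points. Summing (9) over $X$ gives
$$|X|\le2e^{2t}(m/\delta)^2d^{p/2-7t}.$$
Finally, $2(m/\delta)^2\le\nu e^{2\ell}\le\nu e^{2t}$ and $d\ge2$, so
$$|X|\,d^{t-p/2}\le\nu\,e^{4t}d^{-6t}\le\nu\,(e^4/64)^t\le\nu .$$
Hence (8) is at most $3\nu$ and $\Pr[\hat\imath\in P]\le9\nu$, a contradiction. ∎

### B.2 Proof of Lemma 3.2

We may assume $f\ne0$. Put $B=144b^2$, and call a node of the tree *big* if it has at least $B$ leaves below it. The root is big.

**Finding blocks.** Suppose $a$ big nodes have no big child. The leaves below each of them form a block of size between $B$ and $2B$. Exactly $a-1$ nodes have two big children. The nodes with exactly one big child therefore form at most $2a-1$ maximal chains.

Each chain node has fewer than $B$ leaves below its small child. Cut each chain greedily into consecutive runs whose small children have between $B$ and $2B$ leaves in total, leaving fewer than $B$ leaves per chain unused. The leaves of each run form another block.

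We obtain disjoint blocks $U_1,\dots,U_k$, each of size at least $B$, with
$$p\le2Bk+(2a-1)B\le4Bk .$$
Let $U_0$ be the set of unused modes.

**Decomposing $f$.** The inputs in a block of the first kind affect the result only through a vector of dimension at most $r$. Those in a run affect it only through a matrix of size at most $r\times r$, which maps the output of the big node below the run to the output of its top node. In both cases $\mathrm{rk}_{U_j}(f)\le r^2$.

Hence $f\in W_1\otimes\cdots\otimes W_k\otimes\mathbb R^{[d]^{U_0}}$ for spaces $W_j\subseteq\mathbb R^{[d]^{U_j}}$ of dimension at most $r^2$. So $f$ is a sum of at most $r^{2k}\le d^{2bk}$ tensors that factor across $U_0,\dots,U_k$.

**Bounding the rank.** Put $\zeta_j=\big||U_j\cap F|-|U_j\setminus F|\big|$. A factor on $U_j$ has rank at most $d^{(|U_j|-\zeta_j)/2}$ across $F$, and ranks multiply under tensor products. Therefore
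$$\log_d\mathrm{rk}_F(f)\le2bk+\frac p2-\frac12\sum_{j=1}^k\zeta_j .$$
Each $\zeta_j$ is the absolute value of a sum of at least $B$ independent signs. By Hölder's inequality,
$$\mathbb E\zeta_j\ge(\mathbb E\zeta_j^2)^{3/2}/(\mathbb E\zeta_j^4)^{1/2}\ge\sqrt{B/3}\ge6b .$$
It follows that $\rho(f)\le p/2-bk\le p/2-p/(576b)$. ∎

### B.3 Proofs of Theorem 3.3 and Corollary 3.4

If $p<144b^2$, Theorem 3.3 is immediate. Otherwise Theorem 3.1 and Lemma 3.2 give $p/(576b)\le C\sqrt{p\log(2m/\gamma)}$, which rearranges to the theorem.

For the corollary, put $s=\log(2mr)$. Theorem 3.3 gives $s\max(1,s/\log d)^2=\Omega(p)$. Hence $s=\Omega(\min(p,\sigma))=\Omega(\sigma)$, since $\sigma\le p$.

For the upper bound, take $k=\lceil\sigma\rceil$ in Theorem 2.4. Then $\log m=O(\sigma\log p)$. Since $\sqrt{p/k}\,\log d\le\sigma$, we also have $\log r=O(\sigma\log^{3/2}p)$.

If $m\le p^c$, Theorem 3.3 gives $\max(1,\log_dr)=\Omega(\sqrt{p/\log p})$. Theorem 2.4 with $k=1$ achieves $m=p^{O(1)}$ and $\log_dr=O(\sqrt p\log^{3/2}p)$. ∎

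## C Proof of Theorem 4.1

**The sketch.** Choose a prime $N=\Theta(p^2+\varepsilon^{-2})$ with $N\ge100(p^2+\varepsilon^{-2})$. Draw a $2p$-wise independent hash function $h$ and a pairwise independent hash function $g$, both from $[d]$ to $\mathbb Z_N$ with uniform values. For $u\in\mathbb Z_N$, define the bucket
$$A_u=\Big\{i\in[d]^p:\ \sum_jh(i_j)=u\Big\}.$$
For $c\in\mathbb Z_N$, let $n_{c,0}(i)$ count the modes $j$ with $g(i_j)=c$. For $1\le l\le\lceil\log_2d\rceil$, let $n_{c,l}(i)$ count those among them for which bit $l$ of $i_j$ is $1$. The bucket and these counts depend only on the multiset of $i$.

Apply Lemma 2.1, with $\eta=0.1$, to $[d]^p$, to each $A_u$, and to each set $A_u\cap\{n_{c,l}=s\}$ with $0\le s\le p$. These are $N(p+1)$-state sets, and there are $\mathrm{poly}(p\log d/\varepsilon)$ of them. Choose the failure probabilities to sum to $0.01$.

**Decoding.** Consider the buckets whose estimated $q_v$-mass is at least $\varepsilon^2/2$. If all estimates are accurate, there are at most $3/\varepsilon^2$ of them. If there are more, output an empty list.

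In each such bucket, let $s_{c,l}$ be the value of $n_{c,l}$ with the largest estimated mass. For each $c$, take $s_{c,0}$ copies of the symbol whose $l$-th bit is $1$ exactly when $s_{c,l}>0$. Add the resulting multiset to the list if it is valid.

**Correctness.** Fix $\alpha$ with $q_v(\alpha)\ge\varepsilon^2$. For any other multiset $\alpha'$, the difference of the two count vectors has at most $2p$ nonzero entries. It is nonzero modulo $N$ because $N>p$. So $\alpha'$ shares the bucket of $\alpha$ with probability exactly $1/N$.

By Markov's inequality, the other multisets in that bucket have total mass at most $\varepsilon^2/2$, except with probability $0.02$. Moreover, $g$ is injective on the distinct symbols of $\alpha$, except with probability $0.01$.

Suppose both events hold and all estimates are accurate. The bucket of $\alpha$ is then considered. Within it, the value $n_{c,l}(\alpha)$ has mass at least $\varepsilon^2$, and every other value has mass at most $\varepsilon^2/2$. Hence $s_{c,l}=n_{c,l}(\alpha)$ for all $c$ and $l$, and by injectivity the decoder recovers $\alpha$. Thus $\alpha$ is listed with probability at least $0.9$.

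Repeat the construction independently $O(\log(2/(\varepsilon\delta)))$ times, and keep the multisets that appear in more than half of the lists. There are at most $6/\varepsilon^2$ of them. By Hoeffding's inequality and a union bound over the at most $\varepsilon^{-2}$ heavy multisets, all heavy multisets are kept with probability at least $1-\delta$. The resource bounds follow from Lemma 2.1. ∎
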